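# Lineage reconstruction by counting pairs of cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinreb and Klein showed that the covariance of clonal barcode counts can reveal a differentiation hierarchy. Their main theorem expresses the normalized covariance of two mature cell types as a sum over ancestral states, and they derived it by differentiating nested generating functions. Here we obtain it from one count, in which pairs of mature cells are sorted by their last common ancestor. The proof covers every branching process on a finite tree of cell states whose offspring numbers have positive means and finite variances. When sister cells choose their fates independently, each ancestral state contributes a nonnegative weight that is the same for all pairs of cell types below it. This proves their reconstruction theorem directly, provided that cells can divide between successive branch points, a condition that is also necessary. The same count gives conformal symmetry and, for independent fates, the violations caused by one cross-tree transition.

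clonal barcodes | branching processes | common ancestors

A barcode placed in a progenitor is inherited by its whole clone. Chance events early in the clone affect many mature cell types at once, whereas later events affect only close relatives. The joint fluctuations of barcode counts therefore carry information about the order of fate decisions, even if all barcodes were introduced at the same stage.

Weinreb and Klein (1) made this precise for a branching process on a tree of cell states. Their key result (their Theorem 2) is a formula for the covariance of two terminal counts divided by the product of their means. They go on to show that this statistic identifies the tree when sister cells choose fates independently (Theorem 4), that it obeys a family of equalities (Theorem 5), and that a transition across the tree breaks these equalities in a recognizable way (Theorem 6).

Such moments are commonly calculated with generating functions. Ref. 1 applies the chain rule twice to a composition indexed by the tree, and Xu et al. (2) derive differential equations for the moments of a continuous-time model of hematopoiesis. For a single type with generation-dependent reproduction, the variance formula is due to Fearn (3). Kersting (4, Lemma 4) gives the corresponding formula for the second factorial moment, again by differentiation, and stresses its convenience. Another classical device is to count pairs of individuals by their last common ancestor. This is the "many-to-two" principle, whose history and general form are given by Harris and Roberts (5).

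Here we show that the most elementary form of this device is all that the lineage theorems require. The device is not ours. Our contribution is the observation that one normalized pair count yields the covariance formula and the reconstruction theorem separately, each in a few lines. The proofs use no result from the works just cited.

We take the statements of ref. 1 from its main text. Its supplementary appendix was not available to us, so comparisons with the original proofs rest on the outline in that text. All results concern exact moments, without sampling error.

> **Significance**
>
> Closely related cell types tend to share barcodes, and a theorem explains when this tendency gives the correct developmental tree. We give a short proof that also displays the mechanism. Two cells can belong to one clone only if some ancestor divided and sent one daughter toward each of them. If daughters choose fates independently, each shared progenitor state in which cells can divide adds a positive amount to the normalized covariance of two cell types.

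## Results

**Model of Differentiation.** Let $T$ be a finite tree of cell states, called nodes, with root $0$ and parent map $p$. Write $u\le v$, and say that $v$ is below $u$, if $u$ lies on the path from $0$ to $v$, endpoints included. The last node shared by the paths to $i$ and $j$ is $i\wedge j$. A *branch point* is a node with at least two children.

A clone starts from one cell at the root. A cell at a nonleaf node $u$ has a random number $\xi_a$ of daughters at each child $a$ of $u$. The vector $(\xi_a)$ has an arbitrary joint law $D_u$, and different cells reproduce independently. Cells at leaves do not reproduce. For children $a,b$ of the same node, put

$$E_a=\mathbb E(\xi_a),\qquad C_{a,b}=\operatorname{Cov}(\xi_a,\xi_b),\qquad V_a=C_{a,a}.$$

We assume that these are finite and that $E_a>0$, so that the formulas below are defined. Let $X_v$ be the number of cells produced at $v$, and set

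$$\mu_v=\mathbb E(X_v),\qquad \tilde C_{ij}=\frac{\operatorname{Cov}(X_i,X_j)}{\mu_i\mu_j}.$$

**First-Order Moments.** Each step into a node $a$ multiplies the expected number of cells by $E_a$. Thus $\mu_0=1$ and $\mu_a=\mu_{p(a)}E_a$. For the same reason, one cell at $a\le v$ has on average $\mu_v/\mu_a$ descendants at $v$, where a cell counts as its own descendant.

**Second-Order Moments.** Let

$$F_{a,b}=\mathbb E(\xi_a\xi_b)-\delta_{ab}E_a$$

be the expected number of ordered pairs of *distinct* daughters of one cell, the first at $a$ and the second at $b$. Fix distinct leaves $i,j$. In a sum over $u\le i\wedge j$, the letters $a$ and $b$ denote the children of $u$ leading to $i$ and to $j$. They coincide except when $u=i\wedge j$.

**Lemma (pair count).** *For distinct leaves $i,j$,*

$$1+\tilde C_{ij}=\sum_{u\le i\wedge j}\frac{F_{a,b}}{\mu_uE_aE_b}. \tag{1}$$

*Proof.* The product $X_iX_j$ counts pairs consisting of a cell at $i$ and a cell at $j$. The two cells descend from distinct daughters of their last common ancestor, which is a cell at some node $u\le i\wedge j$. So each pair arises exactly once by choosing $u$ and then

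- a cell at $u$;
- an ordered pair of its distinct daughters, at $a$ and $b$;
- a descendant at $i$ of the first daughter, and a descendant at $j$ of the second.

Given all generations up to their own, the two daughters found independent families. Their mother's reproduction is likewise independent of the preceding generations. The expected numbers of choices therefore multiply:

$$\mathbb E(X_iX_j)=\sum_{u\le i\wedge j}\mu_u\cdot F_{a,b}\cdot\frac{\mu_i}{\mu_a}\cdot\frac{\mu_j}{\mu_b}.$$

Divide by $\mu_i\mu_j$ and use $\mu_a=\mu_uE_a$ and $\mu_b=\mu_uE_b$. ∎

The main theorem is Eq. 1 written in terms of covariances.

**Theorem A (Theorem 2 of ref. 1).** *For arbitrary offspring laws in the model above and distinct leaves $i,j$,*

$$\tilde C_{ij}=\sum_{u\le i\wedge j}\frac{C_{a,b}}{\mu_uE_aE_b}. \tag{2}$$

*Proof.* Since $F_{a,b}=C_{a,b}+E_aE_b-\delta_{ab}E_a$, each term of Eq. 1 exceeds the corresponding term of Eq. 2 by $1/\mu_u-\delta_{ab}/\mu_a$. Along the path from $0$ to $i\wedge j$ these differences telescope to $1/\mu_0=1$. ∎

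To recover the notation of ref. 1, let $i$ have depth $N$, suppose that $i\wedge j=p^M(i)=p^M(j)$, and separate the term $u=i\wedge j$:

$$\tilde C_{ij}=\sum_{m=M}^{N-1}\frac{1}{\mathbb E(X_{p^{m+1}(i)})}\frac{V_{p^m(i)}}{E_{p^m(i)}^2}+\frac{1}{\mathbb E(X_{p^M(i)})}\frac{C_{p^{M-1}(i),\,p^{M-1}(j)}}{E_{p^{M-1}(i)}E_{p^{M-1}(j)}}.$$

Eq. 2 does not require the leaves to have equal depth. It also holds for $i=j$, with the sum taken over $u<i$. In that case, count the $X_i(X_i-1)$ ordered pairs of distinct cells. The left side of Eq. 1 becomes $\tilde C_{ii}+1-1/\mu_i$, and the differences telescope to $1-1/\mu_i$.

**Tree Reconstruction.** Say that *fates are independent* if a cell at $u$ has a random number $N_u$ of daughters, each of which independently moves to child $a$ with a fixed probability $q_a$. This is the multinomial assumption of ref. 1. Define

$$w_u=\frac{\mathbb E[N_u(N_u-1)]}{\mu_u\,(\mathbb E N_u)^2},\qquad H(v)=\sum_{u\le v}w_u$$

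for nonleaf nodes. The sum $H$ has the form of Kersting's single-type expression (4). The weight $w_u$ is nonnegative, and it is positive exactly when cells at $u$ *can divide*, meaning that $P(N_u\ge2)>0$. Consider the condition

**(R)** For any branch points $v<v'$, cells can divide at some node $u$ with $v<u\le v'$.

It holds, for instance, if cells can divide at every branch point.

**Theorem B (Theorem 4 of ref. 1).** *If fates are independent, then for distinct leaves $i,j$,*

$$1+\tilde C_{ij}=H(i\wedge j). \tag{3}$$

*If (R) also holds, then for all distinct leaves $i,j,k$,*

$$\tilde C_{ij}>\tilde C_{ik}\iff i\wedge j>i\wedge k.$$

*If (R) fails, this equivalence fails for some triple.*

*Proof.* Each ordered pair of distinct daughters lands at $(a,b)$ with probability $q_aq_b$, whether or not $a=b$. Hence $F_{a,b}=q_aq_b\,\mathbb E[N_u(N_u-1)]$, while $E_a=q_a\mathbb EN_u$. The $q$'s cancel in Eq. 1, leaving Eq. 3.

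Condition (R) says that $H$ increases strictly along the branch points of every path from the root. The nodes $i\wedge j$ and $i\wedge k$ are branch points on the path to $i$, which gives the equivalence. Conversely, any branch points $v<v'$ have the form $i\wedge k<i\wedge j$ for some triple, and $H(v)=H(v')$ then produces a tie. ∎

The relation $i\wedge j>i\wedge k$ says that $k$ is not below $i\wedge j$, that is, $i$ and $j$ are closer to each other than either is to $k$.

Condition (R) is not mentioned in the main-text statement of ref. 1, but it cannot be avoided. Let the root have children $1$ and $4$, and let node $1$ have children $2$ and $3$. If every cell at $1$ has exactly one daughter, the leaf counts have the same law as on a tree in which $2,3,4$ are all children of the root.

The algorithm of ref. 1 repeatedly merges the two states of highest normalized covariance and adds their counts. Its correctness follows from Eq. 3 by averaging (*Materials and Methods*).

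**Corollary.** *Suppose that fates are independent, (R) holds, and the normalized covariances are exact. If no node has more than two children, the algorithm returns $T$ with its one-child nodes suppressed. For general $T$, the same is true after adjacent merges of equal score are identified.*

**Conformal Symmetry.** The equalities of ref. 1 need no assumption on fate choice.

**Theorem C (Theorem 5 of ref. 1).** *For arbitrary offspring laws in the model above, if $i,j,k$ are distinct leaves with $i\wedge j>i\wedge k$, then $\tilde C_{ik}=\tilde C_{jk}$.*

*Proof.* We have $i\wedge k=j\wedge k$, and at every $u\le i\wedge k$ the same child leads to both $i$ and $j$. The two sums in Eq. 1 agree term by term. ∎

**Multiple Paths in Development.** We model a cross-tree transition as follows. Assume independent fates, and take a nonleaf node $s$ and a node $t$, neither below the other. Give the daughters of cells at $s$ one additional destination, $t$, chosen with positive probability.

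Let $\alpha\in(0,1)$ be the fraction of the mean count at $t$ that arrives from $s$. The order $\le$ and the operation $\wedge$ still refer to $T$. The quantities $\tilde C$ and $H$ refer to the modified process, and $H$ is used in the statement only at nodes that are not below $t$.

**Theorem D (compare Theorem 6 of ref. 1).** *In this model, let $i,j,k$ be distinct leaves with $i\wedge j>i\wedge k$. Then*

$$\tilde C_{ik}-\tilde C_{jk}=\begin{cases}\alpha\,[H(s\wedge k)-H(t\wedge k)]&\text{if only } i \text{ is below } t,\\ \alpha\,[H(t\wedge k)-H(s\wedge k)]&\text{if only } j \text{ is below } t,\\ \alpha\,[H(s\wedge i)-H(s\wedge j)]&\text{if only } k \text{ is below } t,\\ 0&\text{otherwise.}\end{cases}$$

*If cells can divide at $s$ and at every branch point, each bracket is nonzero exactly when the two nodes in it differ.*

The proof is in *Materials and Methods*. Under the division hypothesis, the first two lines give cases 1 and 2 of ref. 1, in which $k$ is closer to one end of the transition than to the other. The third line gives case 3, in which the source is closer to one of $i,j$ than to the other.

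## Discussion

The covariance formula follows from one count and one telescoping sum. The reconstruction theorem follows from the same count and the cancellation of $q_aq_b$. Neither needs generating functions, a second-order chain rule, or the auxiliary lines of descent and changes of measure used in general many-to-few formulas (5).

The nearest elementary alternative is the textbook recursion for second moments, obtained by conditioning on each generation in turn (6). It can be unrolled along the tree to give Eq. 2. However, any route through Eq. 2 reaches reconstruction indirectly. Its terms can have either sign, and the term at a node changes according to whether the two paths separate there. One must insert the multinomial variances and covariances and then cancel contributions from neighboring nodes. Counting distinct daughters removes this step, so Theorem B does not depend on Theorem A.

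The example in Fig. 2A of ref. 1 shows the difference. It has the five-node tree used above, with $N_0=10$ and $N_1=5$, and we take equal fate probabilities. Eq. 2 gives $\tilde C_{24}=-0.1$ and $\tilde C_{23}=0.1-0.04$, whose order becomes apparent only after the terms are evaluated. Eq. 3 gives $1+\tilde C_{24}=0.9$ and $1+\tilde C_{23}=0.9+0.16$. The closer pair has the same sum with one more positive term.

The remaining steps also have precedents. Grouping leaves by a statistic that is monotone in their common ancestor is used to infer multicast network trees (7). The merging rule is a weighted form of average linkage (8). Our treatment of a transition as a mixture of two routes parallels the treatment of migration in population trees (9). The biological limitations of ref. 1 remain: the model has a single founding state, independently reproducing cells, and no self-renewal.

## Materials and Methods

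**Pooled Counts.** For disjoint sets of leaves $A,B$, let $\tilde C_{AB}$ be the normalized covariance of their summed counts, and let $\mu_A,\mu_B$ be the means of these sums. Bilinearity gives

$$\tilde C_{AB}=\sum_{i\in A,\ j\in B}\frac{\mu_i}{\mu_A}\frac{\mu_j}{\mu_B}\,\tilde C_{ij}, \tag{4}$$

which is a weighted average.

**Proof of the Corollary.** Fix a branch point $v$, and let $L_v$ be the set of leaves below it. By Eq. 3 and (R), two leaves in $L_v$ have score at least $H(v)-1$, whereas a leaf inside and a leaf outside have a strictly smaller score. By Eq. 4, the same holds for pooled states lying wholly inside or outside $L_v$. As long as two states remain inside, no merge can therefore cross the boundary of $L_v$. Hence every $L_v$ occurs as a state.

If no node has more than two children and there are $n$ leaves, these $n-1$ sets account for all $n-1$ merges.

In general, consider a merge of $A$ and $B$, and let $v$ be the last common ancestor of $A\cup B$. The leaf set of each child of $v$ occurs as a state, and any two states that occur are nested or disjoint. So $A$ and $B$ are unions of such leaf sets, and their score is $H(v)-1$. The next merge involving $A\cup B$, if any, belongs either to $v$, with the same score, or to a branch point nearer the root, with a smaller score. Identifying adjacent merges of equal score thus leaves exactly one merge for each branch point. ∎

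**Proof of Theorem D.** Attach to $s$ a copy of the subtree rooted at $t$, with nodes written $v^*$, and send the transitioning daughters to $t^*$. This is a tree model with independent fates, so Eq. 3 applies to it. The observed count at a leaf $\ell\ge t$ is the sum of the counts at $\ell$ and $\ell^*$. The two subtrees have the same offspring laws, so these counts contribute fractions $1-\alpha$ and $\alpha$ of the mean, for every such $\ell$. If the leaf $m$ is not below $t$, Eqs. 3 and 4 give

$$1+\tilde C_{\ell m}=(1-\alpha)H(t\wedge m)+\alpha H(s\wedge m). \tag{5}$$

If neither of two leaves is below $t$, Eq. 3 holds for them unchanged.

Since $i\wedge j>i\wedge k=j\wedge k$, if $k$ and one of $i,j$ are below $t$, then all three are. The following cases are therefore exhaustive.

1. *None is below $t$.* Eq. 3 gives a difference of zero.
2. *Only $i$ is below $t$.* Here $j\wedge k=i\wedge k=t\wedge k$. Subtract Eq. 3 for $(j,k)$ from Eq. 5 for $(i,k)$. The case of $j$ is symmetric.
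3. *Only $k$ is below $t$.* Here $t\wedge i=k\wedge i=k\wedge j=t\wedge j$. Subtract Eq. 5 for $(k,j)$ from Eq. 5 for $(k,i)$.
4. *Only $i$ and $j$ are below $t$.* The right side of Eq. 5 does not depend on $\ell$, so the difference is zero.
5. *All three are below $t$.* In the enlarged tree, $1+\tilde C_{ik}$ is an average of $H(i\wedge k)$, $H((i\wedge k)^*)$, and $H(s\wedge t)$, with weights $(1-\alpha)^2$, $\alpha^2$, and $2\alpha(1-\alpha)$. Replacing $i$ by $j$ changes nothing.

Finally, the two nodes in each bracket lie on one path from the root, and each is either $s$ or a branch point. If cells can divide at all such nodes, $H$ takes different values at the two whenever they differ. ∎

## References

1. C. Weinreb, A. M. Klein, Lineage reconstruction from clonal correlations. *Proc. Natl. Acad. Sci. U.S.A.* **117**, 17041–17048 (2020).
2. J. Xu *et al.*, Statistical inference for partially observed branching processes with application to cell lineage tracking of in vivo hematopoiesis. *Ann. Appl. Stat.* **13**, 2091–2119 (2019).
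3. D. H. Fearn, "Galton–Watson processes with generation dependence" in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* (University of California Press, 1972), vol. 4, pp. 159–172.
4. G. Kersting, A unifying approach to branching processes in varying environment. arXiv:1703.01960 (2017).
5. S. C. Harris, M. I. Roberts, The many-to-few lemma and multiple spines. *Ann. Inst. Henri Poincaré Probab. Stat.* **53**, 226–242 (2017).
6. T. E. Harris, *The Theory of Branching Processes* (Springer, 1963).
7. N. G. Duffield, J. Horowitz, F. Lo Presti, D. Towsley, Multicast topology inference from measured end-to-end loss. *IEEE Trans. Inf. Theory* **48**, 26–45 (2002).
8. R. R. Sokal, C. D. Michener, A statistical method for evaluating systematic relationships. *Univ. Kansas Sci. Bull.* **38**, 1409–1438 (1958).
9. J. K. Pickrell, J. K. Pritchard, Inference of population splits and mixtures from genome-wide allele frequency data. *PLoS Genet.* **8**, e1002967 (2012).
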